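# On the Limits of Greedy Algorithms and Secret Ballots for External-Influence-Driven Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max Ext-Domination asks for $p$ vertices of a graph that dominate as many other vertices as possible. Aivasiliotis and Pagourtzis gave a $0.5307$-approximation algorithm for it, and two $0.462$-approximation algorithms for an election variant, Max Ext-Representation. We study how far these guarantees can be raised, taking the worst case over the choices that the algorithms leave open. The ratio of their domination algorithm is at least $(55-18e)/(18e-39)>0.6114$, and an explicit graph shows that it is below $0.612$. The plain greedy algorithm already achieves $1/(e-1)>0.5819$ on undirected graphs. The two election algorithms have ratios exactly $1/2$ and $4/7$. Finally, we consider secret ballots with no assumption on self-approval. If every candidate approves of some other candidate, no rule has ratio above $1/2$, whatever its running time. Under the same condition, a randomized polynomial time rule achieves $(1-p/m)^2/2$ for $p$ seats and $m$ candidates.

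## 1 Introduction

When a few members of a network are chosen to influence the rest, it is natural to give them no credit for influencing themselves. Aivasiliotis and Pagourtzis [1] formalized this in two problems. In Max Ext-Domination, $p$ vertices of an undirected graph should dominate many other vertices. In Max Ext-Representation, a committee of $p$ candidates should represent many voters who do not sit on it.

Both objectives equal a coverage function minus $p$. The subtraction destroys the $(1-1/e)$ guarantee of the greedy algorithm, so two of the three algorithms in [1] compare the greedy solution with a second one, obtained from a spanning forest or a matching. No matching examples are given. For elections, [1] also assumes that voting is open or that voting candidates approve of themselves, since otherwise the objective cannot be evaluated.

We address two questions. How good are these algorithms in the worst case? And what can any rule guarantee when neither assumption on the ballots holds?

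### 1.1 Our contribution

The table summarizes our answer to the first question. Ratios are worst case over instances and over the choices that an algorithm leaves open: ties, the spanning forest, and the matching edges.

| Algorithm | Guarantee in [1] | Our guarantee | Our example |
|---|---|---|---|
| Ext-Domination, greedy with forest | $0.5307$ | $\frac{55-18e}{18e-39}>0.6114$ | $<0.612$ |
| Ext-Domination, greedy | $0.462$ | $\frac1{e-1}>0.5819$ | $<0.602$ |
| Ext-Representation, greedy with matching (open voting) | $0.462$ | $4/7$ | $4/7$ |
| Ext-Representation, greedy | $0.462$, on restricted elections | $1/2$ | $1/2$ |

Thus the main algorithm of [1] is much better than was known, but no analysis can raise its guarantee to $0.612$. The last row answers the question, left open in [1], of a constant ratio for the greedy algorithm on unrestricted elections. We do not close the gaps in the first two rows. The examples limit these particular algorithms and are not hardness results.

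For the second question we prove a bound that holds for all rules. Suppose that ballots are secret and that every candidate approves of another candidate, which is the restriction used in [1, Theorem 4]. On elections with $p\le\mu m$, the best ratio lies between $(1-\mu)^2/2$ and $1/2$, and the lower value is achieved in randomized polynomial time. Without the restriction, or without randomization, no positive ratio is possible.

The longer proofs appear in the appendices.

### 1.2 Related work

The closest earlier works are [1] and the study of graph externalities by Fotakis, Gourvès, Kasouridis and Pagourtzis [5], where the ratio $(e-1)/(e+1)\approx0.462$ originates. We know of no published polynomial time guarantees for the two problems that are better than those of [1]. Without a budget, Max Ext-Domination is the spanning star forest problem, which has a $193/240$-approximation [2]. With a budget, it inherits the $1-1/e$ hardness of maximum domination [4, 9].

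**Related work on greedy analysis.** Integrality of greedy gains was used by Slavík [10] for set cover. Badanidiyuru, Kleinberg and Lee [3] improved the greedy bound for maximum coverage with small sets. Section 2 follows this line, and our way of combining inequalities is the factor-revealing method of Jain et al. [8]. The new ingredient is Lemma 3, which uses the symmetry of adjacency.

**Related work on secret ballots.** Anonymous ballots appear as an axiom in the work of Holzman and Moulin on impartial nomination [6], where the goal is different. Our rule uses the simplest case of the local search for set packing of Hurkens and Schrijver [7].

## 2 The greedy sequence under the standard objective

Consider a finite family of sets, and let $cov(A)$ be the size of the union of a subfamily $A$. Greedy repeatedly picks a set with the largest *gain*, that is, the largest number of uncovered elements. We let it run until every set has been picked.

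Let $g_1\ge g_2\ge\cdots$ be the gains, and let $A_t$ consist of the first $t$ picks. Let $P_j$ consist of the picks with gain at least $j$, and put
$$C_j=cov(P_j),\qquad F_c=\sum_t (g_t-c)^+ .$$

Given any subfamily of $p$ sets, assign each element of its union to one of these sets that contains it. This splits the union into $p$ *cells*, of sizes $M_1,\dots,M_p$. Let $N=\sum_i M_i$.

**Lemma 1.** *For every run of Greedy and every such subfamily:*

1. $cov(A_p)=cp+F_c$, *where* $c=g_p$;
2. $C_j\ge\sum_i(M_i-j+1)^+\ge N-(j-1)p$ *for* $j\ge1$;
3. *for every integer* $c\ge1$,
$$F_c=\frac{C_{c+1}+cF_{c+1}}{c+1}=c\sum_{j>c}\frac{C_j}{j(j-1)}.$$

**Lemma 2.** *For every integer* $c\ge3$,
$$cp+F_c\ \ge\ p+\max\left\{\tfrac8{13}(N-p),\ \tfrac12N\right\}.$$

## 3 Max Ext-Domination

### 3.1 Problem definition

**Definition 1** ([1]). For an undirected graph $G=(V,E)$ and $A\subseteq V$, let $dom(A)$ be the number of vertices within distance $k$ of $A$, and let $ext(A)=dom(A)-|A|$. *Max $k$-hop Ext-Domination* asks to maximize $ext(A)$ subject to $|A|=p$. The case $k=1$ is *Max Ext-Domination*.

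We write $\mathrm{OPT}$ for the optimum and take $k=1$ unless stated otherwise. Greedy acts on the closed neighborhoods. Its guarantees extend to every $k$ by passing to the power graph $G^k$.

We call Algorithm 2 of [1] **AP**. It has a parameter $\delta\in\{0,1\}$ and works as follows.

1. Take a spanning forest of $G$ and root its trees.
2. From each tree, repeatedly cut off a minimal rooted subtree with at least $k+1+\delta$ vertices. A smaller remainder joins the last piece, and a smaller tree is left whole. Let $\widehat G$ be the disjoint union of the pieces.
3. Run Greedy for $p$ steps on $G$ and on $\widehat G$. Return the solution that is better in $G$.

For $k=1$ we use $\delta=1$ and the tie rule of [1], under which the run on $\widehat G$ prefers a designated vertex of each piece. We need only two cases of the designation. In a path on three vertices it is the middle vertex, and in a path on five vertices it is a neighbor of the middle vertex. For $k\ge2$ we use $\delta=0$.

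### 3.2 An inequality for undirected graphs

When Greedy picks a neighbor of an optimal dominator, it dominates that dominator too. This gives inequalities beyond those of Lemma 1.

**Lemma 3.** *For every* $A\subseteq V$ *and all integers* $L>c\ge1$,
$$\sum_{j=c+1}^{L-1}ext(P_j)+C_L\ \ge\ dom(A)-c|A|.$$

To combine these inequalities, define
$$u_c=\sum_{i>c}\frac{c!}{i!},\qquad \kappa_c=\frac{1-(c-1)u_c}{1+u_c}.$$

| $c$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $u_c$ | $e-2$ | $2e-5$ | $6e-16$ | $24e-65$ |
| $\kappa_c$ | $1/(e-1)$ | $0.3922\ldots$ | $0.2906\ldots$ | $0.2290\ldots$ |

**Lemma 4.** *For* $c\in\{1,2,3,4\}$ *and every* $A\subseteq V$, *we have* $F_c\ge\kappa_c\,(dom(A)-c|A|)$.

### 3.3 Approximation guarantees

Let
$$\rho=\frac{7/3-u_3}{3+u_3}=\frac{55-18e}{18e-39}=0.61142\ldots$$

**Lemma 5.** *If* $g_p\ne1$, *then* $ext(A_p)\ge\rho\,\mathrm{OPT}$. *If* $g_p=1$, *then*
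$$ext(A_p)\ge\max\left\{\frac{\mathrm{OPT}}{e-1},\ \frac{\mathrm{OPT}+\kappa_2(\mathrm{OPT}-p)}2\right\}.$$

The forest is therefore needed only when $g_p=1$ and $\mathrm{OPT}/p$ is small.

**Theorem 1.** *For Max $k$-hop Ext-Domination with any* $k\ge1$, *Greedy has ratio at least* $1/(e-1)$, *and AP, with the parameters above, has ratio at least* $\rho$.

The bound $\rho$ improves on those of [1] for every $k\le9$.

### 3.4 Examples

**Theorem 2.** *There is an instance of Max Ext-Domination on which some run of Greedy has value less than* $0.602\,\mathrm{OPT}$. *There is an instance on which some run of AP has value less than* $0.612\,\mathrm{OPT}$.

Both graphs are built from stars whose numbers fall factorially with their size. Greedy is led to dominate the stars one vertex at a time, so that it never has to pick a center. The second graph also splits into paths on three vertices, which makes the forest solution poor as well.

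## 4 Max Ext-Representation

### 4.1 Problem definition

**Definition 2** ([1]). There are $m$ candidates, and every voter approves of a set of them. Candidates may be voters. A voter is *represented* by a committee $C$ if they approve of one of its members, and *externally represented* if in addition they are not in $C$. Let $rep(C)$ and $ext(C)$ count these voters. *Max Ext-Representation* asks to maximize $ext(C)$ subject to $|C|=p$.

In the *Non-Secrecy Setting*, voting is open. In the *Rational-Candidate Setting*, it is known which candidates vote, and each of them approves of themselves.

Associate with each candidate the set consisting of that candidate and their supporters. Then $ext(C)=cov(C)-|C|$. This can be evaluated in both settings [1, Section 4], and Greedy acts on these sets.

### 4.2 Exact ratios

**Theorem 3.** *In both settings, with no further restriction on the ballots, Greedy has ratio exactly* $1/2$.

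The algorithm of [1, Theorem 3], adapted from [5], also computes a maximum matching in the undirected graph of approvals. If the matching has $\nu$ edges, we elect an approved endpoint from each of $\min\{p,\nu\}$ of them. We fill any remaining seats greedily, a detail that [1] leaves unspecified. The algorithm returns the better of this committee and $A_p$.

**Theorem 4.** *In the Non-Secrecy Setting, this algorithm has ratio exactly* $4/7$.

### 4.3 Secret ballots

A *secret-ballot rule* sees only the candidates, the number $p$, and the multiset of ballots. Candidates may or may not approve of themselves. The ratio of a randomized rule compares its expected value with the optimum of the true election. Call an election *engaged* if every candidate votes and approves of at least one other candidate.

**Theorem 5.** *Fix* $\mu\in(0,1)$, *and consider elections with* $p\le\mu m$.

1. *No secret-ballot rule has ratio above* $1/2$ *on engaged elections, whatever its running time.*
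2. *A randomized polynomial time secret-ballot rule has ratio at least* $(1-\mu)^2/2$ *on engaged elections.*
3. *No deterministic secret-ballot rule has a positive ratio on engaged elections. No randomized one has a positive ratio if elections need not be engaged.*

For $p\le m/26$, part 2 exceeds in expectation the guarantee $(e-1)/(e+1)$ of [1, Theorem 4]. It does so under the same restriction and without either of the two settings.

## 5 Applications to OPT-EXT

In OPT-EXT [5], objects with values $z_1\ge\dots\ge z_n$ are placed on the vertices of a graph. We consider instances with one object per vertex. A vertex earns the largest value in its closed neighborhood minus its own value, and the total is to be maximized.

If $B_t$ is the set of vertices holding the first $t$ objects, the total equals
$$\sum_{t<n}(z_t-z_{t+1})\,ext(B_t).$$
For values in $\{0,1\}$, this is Max Ext-Domination. For arbitrary values, the greedy sets $A_t$ are nested and Theorem 1 applies to each term.

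**Corollary 1.** *With one object per vertex, OPT-EXT(0,1) has a polynomial time* $\rho$*-approximation. For arbitrary values, placing the objects in greedy order is a* $1/(e-1)$*-approximation.*

## A Proofs from Section 2

### A.1 Proof of Lemma 1

Part 1 holds because the first $p$ gains are at least $c$ and the later ones are at most $c$.

Once $P_j$ has been picked, every set has at most $j-1$ uncovered elements. The same is then true of every cell, which gives part 2.

For part 3, a pick of gain $l\le c$ contributes nothing to any of the three expressions. A pick of gain $l>c$ contributes, respectively,
$$l-c=\frac{l+c(l-c-1)}{c+1}=cl\left(\frac1c-\frac1l\right).\qquad\square$$

### A.2 Proof of Lemma 2

Let $H_M$ be the $M$-th harmonic number. For $M\ge c$,
$$c\sum_{j=c+1}^M\frac{M-j+1}{j(j-1)}=c\sum_{l=c+1}^M\left(\frac1c-\frac1l\right)=M-c-c(H_M-H_c).$$
By parts 2 and 3 of Lemma 1, $cp+F_c\ge\sum_i\psi(M_i)$, where
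$$\psi(M)=\begin{cases}c,&M\le c,\\ M-c(H_M-H_c),&M\ge c.\end{cases}$$
Note that $\psi\ge c$ everywhere.

We first show that $\psi(M)\ge1+\frac8{13}(M-1)$. This is clear for $M\le c$. For $M\ge c$, convexity of $1/x$ gives
$$c(H_M-H_c)-\tfrac5{13}(M-1)\le c\ln\frac{M+1/2}{c+1/2}-\tfrac5{13}(M-1).$$
The right side is largest at $M+1/2=13c/5$, where it equals
$$c\left(\ln\tfrac{13}5-1\right)-c\ln\left(1+\tfrac1{2c}\right)+\tfrac{15}{26}.$$
This decreases with $c$ and is less than $-0.018$ at $c=3$, as required.

We next show that $\psi(M)\ge1+M/2$. For $M\ge6$ this follows from the first bound. If $M\le4$, or if $M=5$ and $c\ge4$, it follows from $\psi\ge c$. If $M=5$ and $c=3$, then $\psi(M)=3.65$.

Summing each bound over the cells proves the lemma. $\square$

## B Proofs from Section 3

### B.1 Proof of Lemma 3

Form the cells of $A$ so that every vertex of $A$ belongs to its own cell. Fix $o\in A$, with cell $O$ of size $M$. Let $d_j$ count the vertices of $O$ dominated by $P_j$, and let $e_j$ count those among them that are not in $P_j$. The cells are disjoint, so it suffices to prove
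$$\sum_{j=c+1}^{L-1}e_j+d_L\ge M-c.\tag{1}$$

If $o\notin P_j$ and $d_j\ge1$, then $e_j\ge1$. Indeed, either $P_j$ avoids $O$ and $e_j=d_j$, or $P_j$ contains a neighbor of $o$ and so dominates $o$ externally.

Consequently, let $i\le L$ and $M'$ be integers such that $o\notin P_j$ and $d_j\ge M'-j+1$ for all $j\ge i$. Then
$$\sum_{j=i}^{L-1}e_j+d_L\ge M'-i+1.\tag{2}$$
To see this, note that $e_j\ge1$ for $i\le j\le M'$. If $L>M'$, these terms suffice. Otherwise the left side is at least $(L-i)+(M'-L+1)$.

We now distinguish three cases.

*Case 1: $o\in P_L$.* Then $d_L=M$, and (1) holds.

*Case 2: $o\notin P_{c+1}$.* After $P_j$ has been picked, the gain of $o$ is at most $j-1$, so $d_j\ge M-j+1$. Apply (2) with $i=c+1$ and $M'=M$.

*Case 3: $o$ is picked with gain $h$, where $c<h<L$.* Suppose that $w$ of the $h$ vertices newly dominated by $o$ lie outside $O$. For $j>h$, these vertices are not dominated by $P_j$. Hence $(M-d_j)+w\le j-1$. Applying (2) with $i=h+1$ and $M'=M+w$ gives
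$$\sum_{j=h+1}^{L-1}e_j+d_L\ge M+w-h.$$

Let $v\ne o$ be newly dominated by $o$. Just before that pick, $v$ is unpicked and has gain at most $h$. Afterwards its gain is at most $h-1$, because $v$ itself is now dominated. Thus $v\notin P_h$. It follows that $e_h\ge h-w-1$, so the left side of (1) is at least $M-1\ge M-c$. $\square$

### B.2 Proof of Lemma 4

The sequence
$$u_l=\frac1{l+1}+\frac1{(l+1)(l+2)}+\cdots$$
is decreasing and convex, since each term is. It tends to zero and satisfies $l\,u_{l-1}=1+u_l$. Put
$$D=\frac{c}{1-(c-1)u_c}>0,\qquad B_l=D(u_c-u_l)\quad(l\ge c).$$
Let $b_c=1$, and let $b_l=B_l-B_{l-1}$ for $l>c$. For $l>c$ we have
$$\begin{aligned}(l-1)B_l+l(1-b_l)&=lB_{l-1}-B_l+l\\&=l(1+Du_c)-D(1+u_c)=\frac{l-c}{\kappa_c}.\end{aligned}\tag{3}$$

At $l=c+1$ this gives $b_{c+1}=c+1-1/\kappa_c$. This is at most $1$, because $\kappa_c\le1/c$ by the table. By convexity of $u_l$, the sequence $b_c,b_{c+1},\dots$ is therefore nonincreasing, and it tends to zero. The weights $b_{L-1}-b_L$, for $L>c$, are thus nonnegative and sum to one.

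Averaging Lemma 3 with these weights gives
$$dom(A)-c|A|\le\sum_{j>c}b_j\,ext(P_j)+\sum_{L>c}(b_{L-1}-b_L)\,C_L.$$
A pick of gain $l>c$ contributes $l-1$ to $ext(P_j)$ for $j\le l$, and $l$ to $C_L$ for $L\le l$. Its total contribution is the left side of (3). Picks of smaller gain contribute nothing. Hence the right side equals $F_c/\kappa_c$. $\square$

### B.3 Proof of Lemma 5

We apply Lemmas 1, 2 and 4 to an optimal solution, for which $N=\mathrm{OPT}+p$.

If $g_p=0$, then $A_p$ dominates every vertex and is optimal. If $g_p\ge3$, Lemma 2 gives ratio at least $8/13>\rho$.

If $g_p=1$, then $ext(A_p)=F_1=(C_2+F_2)/2$. The claim follows from $F_1\ge\kappa_1\mathrm{OPT}$, $C_2\ge\mathrm{OPT}$ and $F_2\ge\kappa_2(\mathrm{OPT}-p)$.

If $g_p=2$, then
$$ext(A_p)=p+F_2=p+\tfrac13C_3+\tfrac23F_3=p+\tfrac13C_3+\tfrac16C_4+\tfrac12F_4.$$
With $\theta=\mathrm{OPT}/p$, the quantity $ext(A_p)/p$ is therefore at least each of
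$$f_1(\theta)=1+\frac{\theta-1}3+\frac{2\kappa_3(\theta-2)}3,\qquad f_2(\theta)=1+\frac{\theta-1}3+\frac{\theta-2}6+\frac{\kappa_4(\theta-3)}2.$$

Let $\theta^*=3+u_3$. We have $\kappa_3(1+u_3)=1-2u_3$, and $4u_3=1+u_4$ gives $\kappa_4u_3=1-3u_3$. Substituting,
$$f_1(\theta^*)=f_2(\theta^*)=7/3-u_3=\rho\,\theta^*.$$
The slope of $f_1$ is less than $0.53<\rho$, so $f_1(\theta)\ge\rho\theta$ for $\theta\le\theta^*$. The slope of $f_2$ exceeds $0.614>\rho$, so $f_2(\theta)\ge\rho\theta$ for $\theta\ge\theta^*$. $\square$

### B.4 Proof of Theorem 1

The claim for Greedy follows from Lemma 5. For AP, we evaluate the forest solution in $\widehat G$, which can only lower its value.

**Small components.** We argue as in [1, Lemma 2]. Split $G$ into the components with fewer than $k+1+\delta$ vertices and the rest. Split the budget as an optimal solution does.

A greedy run on a disjoint union restricts to a greedy run on each part, and its first $p$ gains are its $p$ largest. It therefore does at least as well as the two restricted runs with their shares of the budget. In a small component, any vertex dominates the whole component in both $G$ and $\widehat G$, so both runs are optimal on that part. We may thus assume that there are no small components.

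**Large optimum.** Suppose that $\mathrm{OPT}\ge7p/3$. By Lemma 5, Greedy has ratio at least $\rho$, since $\frac12+\frac27\kappa_2>0.612$.

**Small optimum.** Suppose that $\mathrm{OPT}<7p/3$, and let $n=|V|$. Since $\mathrm{OPT}\le n-p$, we also have $\mathrm{OPT}\le7n/10$. If the forest solution dominates all of $\widehat G$, it is optimal. Otherwise its $p$ gains are all positive.

For $k\ge2$, each piece has at least $k+1$ vertices and is dominated by its root. The forest solution then has value at least $2p\ge\frac67\mathrm{OPT}$.

For $k=1$, each piece consists of a root with pendant paths of length one or two. A piece with $n_i$ vertices has maximum degree at least $\max\{2,\lceil(n_i-1)/2\rceil\}$. Unless the piece is a path on five vertices, its maximum degree is therefore at least $\max\{2,3n_i/7\}$. This degree is the contribution of the first pick in the piece to the objective. In a path on five vertices, the tie rule makes the first two picks contribute $2$ and $1$.

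List all these contributions. Their sum is at least $3n/7$. If there are more than $p$ of them, the $p$ largest have average at least $3/2$, because every $1$ is accompanied by a $2$. The forest solution thus has value at least
$$\min\left\{\frac{3p}2,\frac{3n}7\right\}\ge\min\left\{\frac9{14},\frac{30}{49}\right\}\mathrm{OPT}\ge\rho\,\mathrm{OPT}.\qquad\square$$

### B.5 Proof of Theorem 2

**Stars.** Let $\lambda=60$. We build two graphs from disjoint stars, where the size of a star is its number of vertices. The graph $G_1$ uses all the stars in the table, and $G_2$ uses those of size at least $4$.

| Size $M$ | 8 | 7 | 6 | 5 | 4 | 3 | 2 |
|---|---|---|---|---|---|---|---|
| Stars of size $M$, divided by $\lambda$ | 1 | 6 | 30 | 120 | 360 | 720 | 720 |
| Stars of size at least $M$, divided by $\lambda$ | 1 | 7 | 37 | 157 | 517 | 1237 | 1957 |

There are $M-1$ stars of size $M$ for each star of size $M+1$.

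Give the vertices of a star of size $M$ the *ranks* $1,\dots,M$, and call the vertex of rank $M$ its *top*. The center has rank $M-1$ in an *active* star and rank $1$ in a *passive* star.

In $G_1$, the passive stars are those of size $2$. In $G_2$, they are $1034\lambda/3$ of the stars of size $4$, which leaves $46\lambda/3$ active stars of that size. All other stars are active.

Add an *apex* adjacent to all vertices of rank $8$ and to two new pendant vertices. The three new vertices have rank $9$.

**Groups.** Let $J=2$ for $G_1$ and $J=3$ for $G_2$. For $J\le j\le7$, we partition the vertices of rank $j$ into *groups* of size $j$. Each group has a *leader*, which we join to all members other than itself. There are two types of group.

- A group of type I contains exactly one center. Its leader is the top of that center's star.
- A group of type II contains no center and no top. Its leader is a member that belongs to an active star.

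Except for rank $3$ in $G_2$, we proceed as follows. Put each center of rank $j$ with $j-1$ tops of rank $j$. This uses all centers and tops of that rank. The remaining vertices of rank $j$ lie in active stars, and their number is divisible by $j$. Split them into groups of type II.

For rank $3$ in $G_2$, start one group with the rank-$3$ vertex of each of the $517\lambda/3$ active stars, and add to it the rank-$3$ vertices of two passive stars. The group has type I if the active star has size $4$, and type II otherwise.

**The rank condition.** We claim the following.

> (R) For $1\le j\le7$, every closed neighborhood contains at most $j$ vertices of rank at most $j$.

This is immediate for vertices of rank $9$. The other vertices fall into four classes.

- The closed neighborhood of a center is its star.
- The closed neighborhood of an active top of rank $M$ consists of itself, $M-1$ vertices of rank $M-1$, and one vertex of rank $M+1$.
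- The closed neighborhood of a type II leader of rank $l$ consists of its group and a center of rank above $l$.
- Any other vertex is adjacent only to its center and possibly to a leader, which has rank at least $J$. Here (R) could fail only if the vertex and its leader had rank $2$ and its center had rank $1$. This needs $J=2$. The vertex is then the top of a passive star, so its leader has rank $3$.

**Splitting $G_2$ into paths.** We add edges to $G_2$ so that it splits into paths on three vertices. First take the following disjoint paths, whose edges are already present:

- the apex with its two pendant vertices;
- the vertices of ranks $1,2,3$ in each passive star;
- in each active star, the center, the top, and one more leaf, of rank $1$ if the star has size $4$ and of rank $3$ otherwise;
- in each type II group of rank at least $4$, the leader and two other members.

What remains is one or two leaves of rank at most $2$ in each active star, together with some *spare* vertices. A spare vertex has rank at least $4$ and is neither a center nor a leader. The tops of the passive stars are spare, so there are at least two spare vertices per active star.

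Complete the remaining leaves of each active star to a triple using spare vertices. Split the other spare vertices into triples. This is possible because the number of vertices, $n_0=2270\lambda+3$, is divisible by $3$. Join each new triple by a path in order of nondecreasing rank.

Condition (R) is preserved. The closed neighborhood of an affected leaf of rank at most $2$ has at most four vertices, and those of rank at most $3$ have distinct ranks. The closed neighborhood of a spare vertex has at most five vertices. One of them has rank at least $5$, and those of rank at most $3$ again have distinct ranks. No leader receives a new edge.

**The greedy run.** Greedy first picks the apex, with gain $\lambda+3$. For $j=7,6,\dots,J$, it may then pick the leaders of all groups of rank $j$. During stage $j$, all vertices of higher rank are dominated, so no gain exceeds $j$ by (R). Each leader newly dominates exactly its group, and so has gain $j$. After the last stage, all gains are at most $J-1$.

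**The example for Greedy.** Take $G_1$ with $p=1957\lambda$. The centers give
$$\mathrm{OPT}\ge(1+7+37+157+517+1237+1957)\lambda=3913\lambda.$$
The run above gives
$$\begin{aligned}ext(A_p)\le F_1&=\lambda+2+\lambda\left(7\cdot\tfrac67+37\cdot\tfrac56+157\cdot\tfrac45+517\cdot\tfrac34+1237\cdot\tfrac23+1957\cdot\tfrac12\right)\\&=2354.35\lambda+2<0.602\cdot3913\lambda.\end{aligned}$$

**The example for AP.** Take $n_0$ disjoint copies of $G_2$, with $p=517\lambda n_0$. The centers give $\mathrm{OPT}\ge1753\lambda n_0$. Perform each greedy stage in all copies before starting the next. Then
$$\begin{aligned}\frac{ext(A_p)}{n_0}\le\frac{p+F_2}{n_0}&=517\lambda+\lambda+1+\lambda\left(7\cdot\tfrac57+37\cdot\tfrac46+157\cdot\tfrac35+517\cdot\tfrac24+517\cdot\tfrac13\right)\\&=1072.7\lambda+1<0.612\cdot1753\lambda.\end{aligned}$$

Choose a spanning forest containing all the three-vertex paths. Consider a minimal rooted subtree with at least three vertices. Any path that meets it but avoids its root would lie inside one child subtree, and these have at most two vertices. So the subtree is exactly the path through its root. By induction, the pieces of $\widehat G$ are exactly the paths.

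The run on $\widehat G$ may now pick the middle vertices of all paths in $1551\lambda$ of the copies. These are exactly $p$ vertices, and those copies contain $3p$ vertices in total. The value of this solution in $G$ is therefore $2p=1034\lambda n_0$, which is also below $0.612\,\mathrm{OPT}$. $\square$

## C Proofs from Section 4

### C.1 Proofs of Theorems 3 and 4

Form the cells of an optimal committee, putting each member in their own cell. Let $t$ be the number of cells of size at least $2$. Then
$$\sum_i(M_i-1)=\mathrm{OPT},\qquad\sum_i(M_i-2)^+=\mathrm{OPT}-t.$$

If $g_p=0$, Greedy is optimal. If $g_p\ge3$, Lemma 2 gives ratio at least $8/13$. If $g_p=2$, Lemma 1 gives
$$ext(A_p)\ge p+\frac{\mathrm{OPT}-p}3+\frac{\mathrm{OPT}-2p}6+\frac{\mathrm{OPT}-3p}{10}\ge\frac35\mathrm{OPT}.$$
If $g_p=1$, it gives
$$ext(A_p)=F_1\ge\frac{C_2}2+\frac{C_3}6\ge\frac{\mathrm{OPT}}2+\frac{\mathrm{OPT}-t}6.\tag{4}$$
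Since $t\le\mathrm{OPT}$, Greedy has ratio at least $1/2$.

Taking one approval from each of the $t$ cells gives a matching, so $t\le\min\{p,\nu\}$. The elected endpoints therefore externally represent at least $t$ voters. A greedy addition lowers $ext$ only if its gain is zero, and in that case the final committee covers everything that can be covered and is optimal. So the matching committee is optimal or has value at least $t$. When $g_p=1$, adding $6/7$ of (4) to $1/7$ of this bound gives $\frac47\mathrm{OPT}$. In the other cases Greedy alone exceeds $4/7$.

In the following examples, everyone is a candidate and approves of themselves. We write $x\to y$ when $y$ approves of $x$.

For Theorem 3, take $1\to2\to3\to4$ and $p=2$. Greedy may begin with $2$ and then ends with value $1$. The committee $\{1,3\}$ has value $2$.

For Theorem 4, take $p=4$ and eleven people with
$$o_i\to a_i,b_i\quad(i=1,2,3),\qquad o_4\to a_4,\qquad a_1\to a_2,a_3,\qquad b_1\to b_2,\qquad b_3\to a_4.$$
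The committee $\{o_1,o_2,o_3,o_4\}$ has value $7$. Greedy may pick $a_1,b_1,b_3$ and then a candidate of gain $1$, for value $4$. The edges $o_1a_1$, $b_1b_2$, $o_3a_3$, $b_3a_4$, $o_2a_2$ form a maximum matching. Its first four edges elect $\{o_1,b_1,o_3,b_3\}$, which also has value $4$. $\square$

### C.2 Proof of Theorem 5

**Part 1.** Let $m=pK$ with $K\ge\max\{3,1/\mu\}$. The candidates and the voters are the residues modulo $m$. The ballots are $B_i=\{i,i+1\}$.

For each residue $r$ modulo $K$, define an election as follows. Person $i$ casts $B_i$, except that every $i\equiv r\pmod K$ exchanges ballots with $i+1$. These $K$ elections are engaged, and a secret-ballot rule cannot distinguish them.

Let $Z_r=\{i:i\equiv r\pmod K\}$. In election $r$, each $i\in Z_r$ is approved by $i-1$ and $i+1$, so $ext(Z_r)=2p$. Every other candidate casts one of the two ballots that name them. Hence every committee $C$ satisfies
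$$ext(C)\le p+|C\cap Z_r|.$$
Averaged over $r$, the right side equals $p(1+1/K)$. The ratio of the rule is thus at most $(1+1/K)/2$ in one of the elections, and $K$ can be arbitrarily large.

**Part 2.** Associate with each candidate the set of ballots that name them, so that $cov=rep$. The rule has three steps.

1. Run Greedy while seats remain and the gain is at least $4$.
2. If seats remain, every set now has at most three uncovered ballots. Among the uncovered triples so obtained, find a disjoint family that cannot be enlarged by adding one triple or by replacing one with two. Elect the corresponding candidates while seats remain.
3. Fill the remaining seats uniformly at random.

Each local improvement enlarges the family, so the rule runs in polynomial time.

Let $H$ be the set elected in the first two steps, and let $h=|H|$. Let $N\ge\mathrm{OPT}$ be the number of voters represented by an optimal committee. We claim that
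$$rep(H)-2h+p\ge N/2.\tag{5}$$

Suppose first that $h=p$. Then $rep(H)=cp+F_c$, with $c=g_p\ge4$ if step 1 fills the committee and with $c=3$ otherwise. Lemma 2 gives (5).

Suppose now that $h<p$. Let $\tau$ be the number of optimal cells with exactly three uncovered ballots after step 1. Then
$$N\le C_4+2p+\tau.$$

Let the family of step 2 have $y$ triples. Each of the $\tau$ disjoint optimal triples meets one of them. At most $y$ optimal triples meet exactly one, since otherwise some triple could be replaced by two. The family has $3y$ elements, so $2\tau-y\le3y$, that is, $y\ge\tau/2$.

A pick of gain $g\ge4$ contributes $g-2\ge g/2$ to $rep(H)-2h$, and each triple contributes $1$. Therefore $rep(H)-2h\ge(C_4+\tau)/2$, which proves (5).

It remains to analyze step 3. Let $f=ext(H)\ge rep(H)-h$. Each candidate outside $H$ is elected with probability
$$q=\frac{p-h}{m-h}\le\mu.$$
So each of the $f$ externally represented voters remains so with probability at least $1-q$.

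At least $m-h-f$ candidates are neither in $H$ nor represented by $H$. Since the election is engaged, each of them approves of another candidate outside $H$. The latter is elected and the former is not with probability
$$\frac{p-h}{m-h}\cdot\frac{m-p}{m-h-1}\ge q(1-q).$$
By (5), the expected value of the committee is at least
$$\begin{aligned}(1-q)f+q(1-q)(m-h-f)&=(1-q)^2f+(1-q)(p-h)\\&\ge(1-\mu)^2(f+p-h)\ \ge\ \frac{(1-\mu)^2}2\,\mathrm{OPT}.\end{aligned}$$

**Part 3.** Use the singleton ballots $\{1\},\dots,\{m\}$, with the candidates as the only voters.

For a deterministic rule, take $p=2$ and a large even $m$. Pair up the candidates so that the two winners form a pair, and let partners approve of each other. This election is engaged. The rule has value $0$, while the optimum is $2$.

For a randomized rule, take $m=pK$ and $Z_r$ as in part 1. In election $r$, each $i\in Z_r$ and $i+1$ approve of each other, and everyone else approves only of themselves. Then $ext(Z_r)=p$, while every committee satisfies
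$$ext(C)\le|C\cap Z_r|+|C\cap Z_{r+1}|.$$
The right side averages to $2p/K$. The ratio is therefore at most $2/K$ for arbitrarily large $K$. $\square$
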